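# A Short Proof of the Minimax Error Bounds for Source Localization in Neural Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

A point source in a $d$-dimensional ball of radius $R$ is measured $n$ times by $K$ sensors on the boundary. The signal has power $P$, decays with exponent $\alpha>0$, and is observed in Gaussian noise of variance $\sigma^2$. Barnes, Guo, Dytso and Grover (2026) proved that the minimax mean-squared localization error is asymptotically at least $\frac{d^2\sigma^2R^{2\alpha+2}}{n\alpha^2PK}$, and that uniformly random sensors attain this value near the center when $d\le 2\alpha+2$. We give short, self-contained proofs of both statements. The lower bound follows from the divergence theorem and needs no prior. For the upper bound, we pair the two ends of each chord through the source, which reduces the comparison of Fisher information matrices to the AM–GM inequality. We then compute the bias and variance of a two-step estimator, with no likelihood asymptotics or concentration inequalities. The argument gives the upper bound at every point of the ball, and a brief addendum extends it to the sharp range $d\le2\alpha+4$.

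## 1 INTRODUCTION

Electroencephalography (EEG) seeks to locate an event inside the head from noisy readings on the scalp. Barnes et al. (2026) model the head as a ball and let the signal decay as a power of distance. Their main result identifies the best possible mean-squared error, with its exact constant. It consists of a lower bound for arbitrary sensor positions (their Theorem 1) and a matching upper bound for uniformly random positions (their Theorem 2).

The original proof has three parts, and we replace each with something more elementary.

1. **The lower bound.** The original invokes the multivariate Van Trees inequality with a prior of least Fisher information on a cube. We use Cauchy–Schwarz and the divergence theorem.
2. **The center is the hardest location.** The original diagonalizes the Fisher information matrix along an axis, then computes Laplacians of its diagonal entries and of their reciprocals. This gives a local statement. We observe that the source cuts each chord of the unit ball into lengths $a,b$ with $ab\le1$ and $a+b\le2$. These two facts compare the matrices everywhere in the ball.
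3. **An estimator attains the bound.** The original analyzes maximum likelihood using a consistency theorem, third derivatives of the log-likelihood, sub-Gaussian tail bounds, the least singular value of a random matrix, and a partition into three events. We correct a rough estimate once, using fresh data. The correction is conditionally an i.i.d. average, so only its mean and variance are needed.

### 1.1 Relation to Prior Work

Earlier limits for neural source localization include the numerical Cramér–Rao bounds of Mosher et al. (1993) and the one-dimensional minimax bounds of Venkatesh and Grover (2017) and Xu and Coleman (2020). The model studied here, the sharp constant, and the critical dimension $2\alpha+4$ are due to Barnes et al. (2026). Theirs is the only earlier proof of the result that we know of, and we use none of their lemmas.

Our tools are classical. Deriving minimax bounds from a differential inequality for the bias goes back to Hodges and Lehmann (1951). Our version resembles the integration by parts behind the Van Trees inequality (Gill and Levit, 1995), with a boundary term in place of the prior.

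Pairing the ends of a chord is Newton's device for the shell theorem (Newton, 1687). It also underlies Malmheden's solution of the Dirichlet problem (see Agranovsky et al., 2010). Warren (2026) recently applied it to a matrix kernel in Stokes flow, and his computation is essentially the case $d=3$, $q=1$ of our formula (7).

The one-step correction is due to Le Cam (1956), and Bickel (1982) used it with a small, separate preliminary sample. Two-step estimators are established in localization as well (Zeng et al., 2023), and subtracting squared distances is standard in trilateration. Our contribution is to combine these ideas into a short proof for this model, with the two inequalities in Lemmas 2 and 3 as the key steps.

### 1.2 Paper Outline

Section 2 fixes the model. Sections 3 and 4 prove the lower and upper bounds, which completes the proof of the main result. Section 5 is an addendum on the exact range of dimensions, and Section 6 concludes.

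## 2 TECHNICAL PRELIMINARIES

The source $\theta$ lies in $\Theta=\{\theta\in\mathbb R^d:\|\theta\|<R\}$, and $B_r$ denotes the closed ball of radius $r$ about the origin. We list the $N=nK$ scalar readings as

$$Y_i=x_i(\theta)+Z_i,\qquad i=1,\dots,N, \tag{1}$$

with independent $Z_i\sim\mathcal N(0,\sigma^2)$. Reading $i$ is taken at a known position $S_i$ with $\|S_i\|=R$. The positions may be fixed or random. If random, they are independent of the noise and their law does not depend on $\theta$. An estimator is any measurable $\mathbb R^d$-valued function of the readings and positions. Gradients are taken with respect to the source location.

### 2.1 Sensor Models

(i) In the *power law model*, $x_i(\theta)=f_\theta(S_i)$, where $f_\theta(s)=\sqrt P\,\|s-\theta\|^{-\alpha}$. The constant of interest is

$$V=\frac{d^2\sigma^2R^{2\alpha+2}}{\alpha^2P}. \tag{2}$$

(ii) In the *bounded gradient model*, the $x_i$ are arbitrary differentiable functions with $\|\nabla x_i\|^2\le G$ on $\Theta$. This model appears only in the lower bound.

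## 3 MINIMAX LOWER BOUNDS

The mean of an accurate estimator must follow $\theta$ across a ball, but the noise limits how fast that mean can move.

**Lemma 1.** *In either model, let $D\subset\Theta$ be a closed ball of radius $\delta$ on which $\mathbb E\|\nabla x_i(\theta)\|^2\le L^2$ for all $i$. Then every estimator satisfies*

$$\sup_{\theta\in D}\mathbb E_\theta\|\widehat\theta-\theta\|^2\ \ge\ \frac{d^2}{\big(L\sqrt N/\sigma+d/\delta\big)^2}. \tag{3}$$

*Proof.* Projecting $\widehat\theta$ onto $D$ does not increase its error for $\theta\in D$, so assume that $\widehat\theta$ is bounded. Write $\varepsilon^2$ for the left side of (3) and $\beta(\theta)=\mathbb E_\theta\widehat\theta-\theta$ for the bias. Then $\|\beta\|\le\varepsilon$ on $D$.

Since $\widehat\theta$ and the gradients $\nabla x_i$ on $D$ are bounded, we may differentiate the Gaussian density under the integral, and $\beta$ is Lipschitz on $D$. The score $\xi=\sigma^{-2}\sum_iZ_i\nabla x_i(\theta)$ has mean zero and $\mathbb E\|\xi\|^2\le NL^2/\sigma^2$. By Cauchy–Schwarz,

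$$d+\operatorname{div}\beta(\theta)=\mathbb E_\theta\langle\widehat\theta,\xi\rangle=\mathbb E_\theta\langle\widehat\theta-\theta,\xi\rangle\le\varepsilon L\sqrt N/\sigma .$$

By the divergence theorem, the average of $\operatorname{div}\beta$ over $D$ is at least $-\varepsilon\,\mathrm{area}(\partial D)/\mathrm{vol}(D)=-\varepsilon d/\delta$. Hence $d\le\varepsilon(L\sqrt N/\sigma+d/\delta)$. □

**Theorem 1** (Barnes et al., 2026, Theorem 1). *For any sensor positions and any estimator, the power law model satisfies*

$$\sup_{\theta\in\Theta}\mathbb E_\theta\|\widehat\theta-\theta\|^2\ge\frac{d^2\sigma^2R^{2\alpha+2}}{n\alpha^2PK}\,(1-o(1)), \tag{4}$$

*and the bounded gradient model satisfies*

$$\sup_{\theta\in\Theta}\mathbb E_\theta\|\widehat\theta-\theta\|^2\ge\frac{d^2\sigma^2}{nGK}\,(1-o(1)). \tag{5}$$

*The $o(1)$ terms vanish as $nK\to\infty$ and depend on neither the positions nor the estimator.*

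*Proof.* Apply Lemma 1 to $D=B_\delta$ with $\delta=RN^{-1/4}$, so that $d/\delta=o(\sqrt N)$. For (4), take $L=\alpha\sqrt P\,(R-\delta)^{-\alpha-1}$. For (5), take $L=\sqrt G$. □

## 4 ACHIEVABLE MINIMAX RATES

We now work in the power law model. As in Barnes et al. (2026, Section 4), each of the $n$ measurements uses its own independent uniform draw of $K$ positions. The $N$ pairs $(S_i,Y_i)$ are therefore i.i.d., and we write $(S,Y)$ for a generic pair.

Divide all lengths by $R$ and all readings by $\sqrt PR^{-\alpha}$. The noise variance becomes $\sigma^2R^{2\alpha}/P$, and both the risk and $V$ are divided by $R^2$. We may thus assume $R=P=1$, and we restore the units only in the statement of Theorem 2.

Put $\rho=\|S-\theta\|$ and $u=(S-\theta)/\rho$. Then $\nabla f_\theta(S)=\alpha\rho^{-\alpha-1}u$, and the Fisher information matrix of one reading is

$$I(\theta):=\frac1{\sigma^2}\,\mathbb E\big[\nabla f_\theta(S)\nabla f_\theta(S)^T\big]=\frac{\alpha^2}{\sigma^2}\,\mathbb E\big[\rho^{-2\alpha-2}uu^T\big]. \tag{6}$$

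Since $\mathbb E[SS^T]=I_d/d$, we have $\mathsf{Tr}(I(0)^{-1})=V$. We first show that the center is the least informative location.

**Lemma 2.** *For every $\theta\in\Theta$, the matrix $I(\theta)$ is positive definite. If $d\le2\alpha+3$, then $I(\theta)\succeq I(0)$, and hence $\mathsf{Tr}(I(\theta)^{-1})\le V$.*

*Proof.* For a unit vector $v$, let $\theta+av$ and $\theta-bv$, with $a,b>0$, be the ends of the chord through $\theta$ in direction $v$. The numbers $a$ and $-b$ are the roots of $z^2+2\langle\theta,v\rangle z+\|\theta\|^2-1$, and no chord is longer than a diameter. Thus

$$a-b=-2\langle\theta,v\rangle,\qquad ab=1-\|\theta\|^2\le1,\qquad a+b\le2 .$$

Parametrize the sphere by $s=\theta+av$. The cosine of the angle between $v$ and the normal at $s$ is $\langle s,v\rangle=\langle\theta,v\rangle+a=(a+b)/2$. Surface measure and solid angle, both normalized to have total mass one, are therefore related by $\mathsf ds=\frac{2a^{d-1}}{a+b}\,\mathsf dv$. Replacing $v$ by $-v$ swaps $a$ and $b$ and preserves $vv^T$. Averaging over this swap gives, for every real $q$,

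$$\mathbb E\big[\rho^{-q}uu^T\big]=\int\frac{a^p+b^p}{a+b}\,vv^T\,\mathsf dv,\qquad p=d-1-q. \tag{7}$$

Take $q=2\alpha+2$. The weight in (7) is positive, so $I(\theta)$ is positive definite. If $d\le2\alpha+3$, then $p\le0$, and AM–GM gives

$$a^p+b^p\ \ge\ 2(ab)^{p/2}\ \ge\ 2\ \ge\ a+b .$$

The weight is then at least $1$, which is its value when $\theta=0$. □

It remains to attain the risk $\mathsf{Tr}(I(\theta)^{-1})/N$. The next two lemmas hold for all $d$ and $\alpha$. Fix $0<r<1$. The constants in $O(\cdot)$ depend only on $d,\alpha,\sigma,r$.

**Lemma 3.** *There is a $B_r$-valued estimator $T$, based on the first $k$ readings, such that $\mathbb E_\theta\|T-\theta\|^4=O(k^{-2})$ for all $\theta\in B_r$.*

*Proof.* Let $g(s)=(1,s)\in\mathbb R^{d+1}$ and $m(t)=\mathbb E[g(S)f_t(S)]$. We claim that, with $c=\alpha2^{-\alpha-3}$,

$$\|m(t)-m(\theta)\|\ge\frac{2c}{d}\,\|t-\theta\|\qquad\text{for all }t,\theta\in\Theta. \tag{8}$$

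The difference of squared distances is affine in $s$:

$$\ell(s):=\|s-\theta\|^2-\|s-t\|^2=\langle w,g(s)\rangle,\qquad w=\big(\|\theta\|^2-\|t\|^2,\ 2(t-\theta)\big).$$

The derivative of $z^{-\alpha/2}$ is at most $-c$ on $(0,4]$, so the mean value theorem gives $\ell\cdot(f_t-f_\theta)\ge c\,\ell^2$ on the sphere. Using $\mathbb ES=0$ and $\mathbb E[SS^T]=I_d/d$, we obtain

$$\langle w,m(t)-m(\theta)\rangle\ \ge\ c\,\mathbb E[\ell(S)^2]\ \ge\ \frac cd\,\|w\|^2 .$$

Cauchy–Schwarz and $\|w\|\ge2\|t-\theta\|$ now give (8).

Set $\widehat m=\frac1k\sum_{i\le k}g(S_i)Y_i$, and let $T$ be the lexicographically first minimizer of $\|m(t)-\widehat m\|$ over $t\in B_r$. For $\theta\in B_r$, the triangle inequality gives $\|m(T)-m(\theta)\|\le2\|\widehat m-m(\theta)\|$. By (8),

$$\|T-\theta\|\le\frac dc\,\|\widehat m-m(\theta)\| .$$

Each coordinate of $\widehat m-m(\theta)$ is an average of $k$ i.i.d. centered variables whose fourth moments are bounded uniformly over $\theta\in B_r$. Expanding the fourth power shows that such an average has fourth moment $O(k^{-2})$. □

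**Lemma 4.** *For $N\ge2$, there is an estimator such that, for all $\theta\in B_r$,*

$$N\,\mathbb E_\theta\|\widehat\theta-\theta\|^2=\mathsf{Tr}(I(\theta)^{-1})+O(N^{-1/3}). \tag{9}$$

*Proof.* Let $h_t(s)=\sigma^{-2}I(t)^{-1}\nabla f_t(s)$. By (6),

$$\mathbb E\big[h_t(S)\nabla f_t(S)^T\big]=I_d,\qquad\sigma^2\,\mathbb E\|h_t(S)\|^2=\mathsf{Tr}(I(t)^{-1}). \tag{10}$$

Take $T$ from Lemma 3 with $k=\lfloor N^{2/3}\rfloor$, and define

$$\widehat\theta=T+\frac1{N-k}\sum_{i>k}h_T(S_i)\big(Y_i-f_T(S_i)\big).$$

Condition on $T=t$ and put $e=\|t-\theta\|\le2$. The summands are then i.i.d. copies of

$$W=h_t(S)\big(f_\theta(S)-f_t(S)+Z\big),$$

where $Z\sim\mathcal N(0,\sigma^2)$ is independent of $S$. The functions $f_t(s)$, $I(t)^{-1}$ and $h_t(s)$ are smooth near the compact set $\{t\in B_r,\ \|s\|=1\}$, so they and their derivatives are bounded on it. In particular, $f_\theta-f_t=\nabla f_t^T(\theta-t)+O(e^2)$, and (10) yields

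$$\mathbb EW=\theta-t+O(e^2),\qquad\mathbb E\|W\|^2=\mathsf{Tr}(I(t)^{-1})+O(e^2)=\mathsf{Tr}(I(\theta)^{-1})+O(e).$$

Adding squared bias and variance,

$$\begin{aligned}\mathbb E_\theta\big[\|\widehat\theta-\theta\|^2\,\big|\,T=t\big]&=\|t-\theta+\mathbb EW\|^2+\frac{\mathbb E\|W\|^2-\|\mathbb EW\|^2}{N-k}\\&=O(e^4)+\frac{\mathsf{Tr}(I(\theta)^{-1})+O(e)}{N-k}.\end{aligned}$$

Now average over $T$. Lemma 3 gives $\mathbb Ee^4=O(k^{-2})$, and hence $\mathbb Ee=O(k^{-1/2})$. The remainder in (9) is therefore $O(N/k^2+k/N+k^{-1/2})=O(N^{-1/3})$. □

**Theorem 2.** *Consider the power law model with uniformly random sensors, and suppose $d\le2\alpha+3$. Then*

$$\inf_{\{\widehat\theta_n\}}\ \sup_{\theta\in\Theta}\ \lim_{n\to\infty}n\,\mathbb E_\theta\|\widehat\theta_n-\theta\|^2\le\frac{d^2\sigma^2R^{2\alpha+2}}{\alpha^2PK}. \tag{11}$$

*Moreover, for every $0<r<R$,*

$$\lim_{nK\to\infty}nK\,\inf_{\widehat\theta}\,\sup_{\theta\in B_r}\mathbb E_\theta\|\widehat\theta-\theta\|^2=V. \tag{12}$$

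*Proof.* Choose $N_2<N_3<\cdots$ so that the remainder in (9) for radius $1-1/j$ is at most $1/j$ in absolute value whenever $N\ge N_j$. For $N_j\le N<N_{j+1}$, use the estimator built for that radius. Each $\theta\in\Theta$ lies in all but finitely many of these balls, so

$$N\,\mathbb E_\theta\|\widehat\theta-\theta\|^2\to\mathsf{Tr}(I(\theta)^{-1})\qquad\text{for every }\theta\in\Theta .$$

By Lemma 2 the limit is at most $V$, and dividing by $K$ gives (11).

The upper bound in (12) follows directly from Lemmas 2 and 4. The lower bound follows from the proof of Theorem 1, since the ball $B_\delta$ used there eventually lies in $B_r$. □

**Remark 1.** Theorem 2 of Barnes et al. (2026) is (11) for $d\le2\alpha+2$, with the supremum restricted to a neighborhood $U\subseteq\Theta$ of the origin. It follows from the statement above for any choice of $U$. Both of their theorems are now proved.

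## 5 THE CRITICAL DIMENSION

Barnes et al. (2026, Figure 1) observe numerically that $\mathsf{Tr}(I(\theta)^{-1})$ changes behavior at $d=2\alpha+4$. Formula (7) shows that this is exactly where the constant $V$ stops being attainable.

**Proposition 1.** *The conclusions of Theorem 2 hold for all $d\le2\alpha+4$. If $d>2\alpha+4$, then (12) fails for every $r$.*

*Proof.* We may assume $d>2\alpha+3$. Put $X=\rho^{2-d}$ and $\tau=\frac{2\alpha+2}{d-2}\in(0,2)$, so that $I(\theta)=\frac{\alpha^2}{\sigma^2}\mathbb E[X^\tau uu^T]$. With $q=d-2$, the weight in (7) is identically $1$. Hence $\mathbb E[Xuu^T]=I_d/d$ and $\mathbb EX=1$.

Suppose $d\le2\alpha+4$, which means $\tau\ge1$. In an orthonormal eigenbasis of $I(\theta)$, Cauchy–Schwarz gives

$$d^{-2}=\big(\mathbb E[Xu_j^2]\big)^2\le\mathbb E[X^\tau u_j^2]\ \mathbb E[X^{2-\tau}u_j^2].$$

Divide by $\mathbb E[X^\tau u_j^2]$ and sum over $j$. Since $0<2-\tau\le1$, Jensen's inequality gives

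$$\mathsf{Tr}(I(\theta)^{-1})\le V\,\mathbb E[X^{2-\tau}]\le V .$$

The proof of Theorem 2 used its assumption on $d$ only to obtain this bound.

Suppose instead that $d>2\alpha+4$, so $\tau<1$. At any $\theta\ne0$ the variable $X$ is nonconstant, and strict concavity gives $\mathbb E\|\nabla f_\theta(S)\|^2=\alpha^2\,\mathbb E[X^\tau]<\alpha^2$. By continuity, Lemma 1 applies with some $L<\alpha$ on a fixed closed ball $D\subset B_r\setminus\{0\}$. The lower limit of the expression in (12) is then at least $d^2\sigma^2/L^2>V$. □

**Remark 2.** Barnes et al. (2026, Lemma 1) found the same threshold for $\mathsf{Tr}(I(\theta))$. We did not need that result, but their Laplacian computation gives it quickly. For $q=2\alpha+2$, the Laplacian of $\rho^{-q}$ in $\theta$ is $q(2\alpha+4-d)\rho^{-q-2}$. The trace is a radial function, so by the divergence theorem its radial derivative at radius $r$ is $r/d$ times the average of its Laplacian over $B_r$. It is therefore strictly increasing, constant, or strictly decreasing in $\|\theta\|$ according as $d$ is below, equal to, or above $2\alpha+4$.

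## 6 CONCLUSIONS

The sharp localization constant follows from the divergence theorem, an inequality between the two segments of a chord, and a bias–variance computation. These steps also remove the restriction to a neighborhood of the center and determine the dimensions in which the constant is correct. The upper bound only requires that some estimator attain the constant, so we have not analyzed maximum likelihood itself. Two questions remain outside this paper: (i) whether (12) holds with $B_r$ replaced by the whole open ball, where the signal is unbounded; and (ii) whether the chord argument extends to oriented dipoles or spatially correlated noise.

## References

Agranovsky, M., Khavinson, D., and Shapiro, H. S. (2010). Malmheden's theorem revisited. *Expositiones Mathematicae*, 28(4):337–350.

Barnes, L. P., Guo, Y., Dytso, A., and Grover, P. (2026). Information-theoretic error bounds for source localization in neural sensing. In *Proceedings of the 29th International Conference on Artificial Intelligence and Statistics*, PMLR 300:2125–2133.

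Bickel, P. J. (1982). On adaptive estimation. *The Annals of Statistics*, 10(3):647–671.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1(1–2):59–79.

Hodges, J. L. and Lehmann, E. L. (1951). Some applications of the Cramér–Rao inequality. In *Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability*, pages 13–22.

Le Cam, L. (1956). On the asymptotic theory of estimation and testing hypotheses. In *Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability*, volume 1, pages 129–156.

Mosher, J. C., Spencer, M. E., Leahy, R. M., and Lewis, P. S. (1993). Error bounds for EEG and MEG dipole source localization. *Electroencephalography and Clinical Neurophysiology*, 86(5):303–321.

Newton, I. (1687). *Philosophiæ Naturalis Principia Mathematica*, Book I, Proposition LXX.

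Venkatesh, P. and Grover, P. (2017). Lower bounds on the minimax risk for the source localization problem. In *Proceedings of the 2017 IEEE International Symposium on Information Theory*, pages 3080–3084.

Warren, P. B. (2026). Stokes' law from a Newton-style shell theorem. arXiv:2612.32118.

Xu, A. and Coleman, T. (2020). Minimax lower bounds for circular source localization. In *Proceedings of the 2020 IEEE International Symposium on Information Theory*, pages 1242–1247.

Zeng, G., Mu, B., Shi, L., Chen, J., and Wu, J. (2023). Consistent and asymptotically efficient localization from range-difference measurements. arXiv:2302.03311.
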